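# Discovering $Q^\pi$-Irrelevance Abstractions from Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q^\pi$-irrelevance abstraction merges the states of a Markov decision process that have the same action values under every policy. Li, Walsh and Littman introduced it and asked how an agent could discover it. We determine how much experience discovery takes. Suppose there are $n$ ground states and at most $K$ equivalence classes. A polynomial-time algorithm finds at most $K$ abstract states that approximately preserve the values of all policies, using $\tilde O(|A|(n^{3/2}+K^{1/3}n^{4/3}))$ simulator calls, up to a polynomial in the horizon and inverse accuracy. It needs no separation condition, mixing assumption or list of candidate abstractions. The bound is optimal, even for a learner that only tries to halve the state space. We also obtain the optimal dependence on $n$ for discovery without a simulator, for discovering linear features that represent all policies, and for the variant in which only abstract policies matter.

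## 1 Introduction

A state abstraction groups the states of a Markov decision process (MDP) so that a decision maker can ignore distinctions that do not matter. Li, Walsh and Littman [15] classified abstractions by what they preserve, from the one-step model down to the optimal action, and showed which are safe for planning and learning. Their results take the abstraction as given. They left open the *discovery* problem of finding it from a model or from experience, and singled out $Q^\pi$-irrelevance as a case with no apparent efficient method.

Our subject is discovery from experience. Two very different states may look alike under all but an exponentially small fraction of the policies. Searching for the exceptions is also difficult, since maximizing a signed combination of state values over policies is NP-hard [3]. Thus even an accurate empirical model does not obviously help. Several questions arise:

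- Can the abstraction be discovered from noisy data in polynomial time?
- Solving an MDP with $n$ states takes about $n|A|$ samples, and learning its model takes about $n^2|A|$. Where does discovery lie?
- Can discovery save more experience than it costs?
- What changes without a simulator, or when blocks are replaced by linear features?

Our main result is that the sample complexity of discovery is
$$\tilde\Theta\big(|A|\,(n^{3/2}+K^{1/3}n^{4/3})\big),$$
where $K$ bounds the size of the abstraction, and that a polynomial-time algorithm attains it. Here factors polynomial in the horizon and inverse accuracy are suppressed. Discovery is therefore strictly more expensive than solving the MDP and strictly cheaper than learning the model. It can also pay for itself: an abstraction that is unknown to the learner lowers the cost of evaluating all policies from $n^2|A|$ to $\tilde\Theta(|A|(n^{3/2}+nK))$.

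The algorithm rolls out a single fixed policy and grows a set of states at which the action matters. Completing this set can take about $n$ rounds, which would use too many samples. The key step shows that a number of rounds independent of $n$ already accounts for the values of all policies.

Section 2 fixes notation and discusses earlier work. Section 3 contains the algorithms and lower bounds. Section 4 works through three examples, and Section 5 states what remains open.

## 2 Background & Prior Work

An MDP is a tuple $\langle S,A,P,R,\gamma\rangle$. We assume $|S|=n$, rewards in $[0,1]$ with means $R^a_s$, and $0<\gamma<1$. We write $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. Their value functions $V^\pi$ and $Q^\pi$ take values in $[0,H]$, and $P^\pi$ is the transition matrix under $\pi$. Unmarked norms are sup norms.

A *simulator* returns a sampled reward and next state for any requested state-action pair. The accuracy $\epsilon$ and failure probability $\delta$ lie in $(0,1)$. The notation $\tilde O$ hides logarithms of all parameters.

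We use two published results on testing distributions $p,q$ over $m$ points.

**Fact 1** ([7, Proposition 2.11]) *For every $\ell\ge1$, a polynomial-time test distinguishes $p=q$ from $\|p-q\|_1>\tau$ with probability $2/3$. It uses $O((m/\sqrt\ell+\sqrt m)/\tau^2)$ samples from each distribution and $\ell$ further samples from $q$.*

**Fact 2** ([4, Theorem 1]) *Fix a small constant $\tau_0\in(0,1)$, and let $m$ be large. Suppose a test distinguishes $p=q$ from $\|p-q\|_1\ge\tau_0$ with probability $2/3$, using $\ell_1\ge m^{2/3}\tau_0^{-4/3}$ samples from $p$ and $\ell_2$ samples from $q$. Then $\ell_2=\Omega(\max\{m/\sqrt{\ell_1},\sqrt m\})$.*

### 2.1 Previous Work

Givan et al. [8] compute the coarsest bisimulation from a known model. McCallum [16] and Jong and Stone [11] use statistical tests to find abstractions defined by the optimal policy. Such abstractions can be approximated from an estimate of $Q^*$, which costs $\tilde O(n|A|H^3/\epsilon^2)$ simulator calls [2]. Jedra et al. [9] recover latent states from data when the transition model has block structure.

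The set of all value functions was studied by Dadashi et al. [5]. Bellemare et al. [3] asked for features that approximate this whole set, and Le Lan et al. [13] defined the corresponding distance between states. Kiefer and Tang [12] decide an analogous all-policy question about traces in polynomial time from an exact model. Exact models are much easier than data: a difference of values is a rational function of the policy, so one generic policy reveals whether it vanishes identically. That signal can be exponentially small (Section 4). Without structural assumptions, evaluating all policies from data has a cost quadratic in $n$ [19].

The closest idea to ours is due to Weisz et al. [18]. They show that a finite-horizon MDP whose action values are all linear in *given* features becomes a linear MDP once one skips the states where the action hardly matters. We borrow their device of playing a fixed action in such states, and Lemma 1 is a discounted counterpart of their structural observation. In our problem the features are what must be found.

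| Work | Criterion | Input | Output |
|---|---|---|---|
| Givan et al. [8] | One-step model | Exact model | Coarsest partition |
| McCallum [16]; Jong and Stone [11] | Optimal actions or values | Experience | Tested partition |
| Jedra et al. [9] | Block transitions | Experience | Latent states |
| Bellemare et al. [3] | Values of all policies | Model | Features fitted to sampled policies |
| Weisz et al. [18] | Values of all policies | Experience and features | Near-optimal policy |

Table 1: Selected earlier work.

We also use successor representations [6], whose connection to abstraction was developed in [14]. Reusing one large sample in many tests appears in [4], and reweighting heavy points before counting collisions comes from [7]. Our exploration routine adapts Delayed Q-learning [17] to a reward-free objective [10].

## 3 A Theory of Abstraction Discovery

### 3.1 The Discovery Problem

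An abstraction $\phi$ is a partition of $S$ into *blocks*, and $\phi_0$ is the partition into singletons. Finite data cannot establish exact equality. We therefore ask for an abstraction that is as small as the exact one and approximately correct.

**Definition 1** *Let $D(s,t)=\max_{\pi,a}|Q^\pi(s,a)-Q^\pi(t,a)|$. States with $D(s,t)=0$ are* equivalent, *and $K^*$ is the number of equivalence classes. A learner* discovers *the abstraction with error $\epsilon$ if it returns at most $K^*$ blocks, with $D(s,t)\le\epsilon$ whenever $s$ and $t$ share a block.*

The learner knows $S$, $A$, $\gamma$ and a bound $K$ with $K^*\le K\le n$. The choice $K=n$ is always available.

The phrase "every policy" can also be read as "every abstract policy". We treat that reading in Section 3.8, and prepare for both readings at once.

**Definition 2** *A* $\phi$-function *or* $\phi$-policy *is one that is constant on each block of $\phi$. The abstraction $\phi$ is* closed *if $Q^\pi(\cdot,a)$ is a $\phi$-function for every action $a$ and deterministic $\phi$-policy $\pi$. Its set of* decision states, *$X_\phi$, consists of the states $s$ at which $Q^\pi(s,\cdot)$ is nonconstant for some such $\pi$.*

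The ground partition is closed, and we write $X^*=X_{\phi_0}$.

### 3.2 What One Policy Reveals

Fix an action, called $0$, and let $V^0,Q^0$ be the values of always taking it. For $y\in\mathbb R^S$ define
$$V_y=V^0+(I-\gamma P^0)^{-1}y,\qquad Q_y(s,a)=R^a_s+\gamma(P^aV_y)(s).$$
The map $y\mapsto V_y$ is an affine bijection, and $y=V_y-Q_y(\cdot,0)$. Let $y^\pi$ be the vector with $V_{y^\pi}=V^\pi$. Then $Q_{y^\pi}=Q^\pi$ and $\|y^\pi\|\le H$. The affine map
$$(T_\pi y)(s)=\sum_a\pi(s,a)Q_y(s,a)-Q_y(s,0)$$
satisfies
$$y-T_\pi y=(I-\gamma P^\pi)(V_y-V^\pi).\tag{1}$$
In particular, $y^\pi$ is its only fixed point.

**Lemma 1** *Let $\phi$ be closed. The vectors $y^\pi$ of deterministic $\phi$-policies span the space of all $\phi$-functions that vanish outside $X_\phi$. The vectors of stochastic $\phi$-policies lie in the same space.*

**Proof** For a union of blocks $X$, let $Y(X)$ be the space of $\phi$-functions vanishing outside $X$. Let $\Pi(X)$ be the set of deterministic $\phi$-policies that play $0$ outside $X$. Closedness gives $y^\pi\in Y(X)$ for $\pi\in\Pi(X)$. Call $X$ *full* if these vectors span $Y(X)$. They include the zero vector, so in that case their affine hull is also $Y(X)$. The empty set is full. Take a maximal full $X$.

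We claim that $Q_y(s,\cdot)$ is constant for all $y\in Y(X)$ and $s\notin X$. Otherwise, since $Q_y$ is affine in $y$, some $\pi\in\Pi(X)$ has $Q^\pi(s,a)\ne Q^\pi(s,0)$. Obtain $\pi'$ by switching $\pi$ to $a$ on the block $B$ containing $s$. If $y^{\pi'}$ vanished on $B$, then $V^{\pi'}$ would solve the Bellman equation of $\pi$, and so equal $V^\pi$. This would give $y^{\pi'}(s)=Q^\pi(s,a)-Q^\pi(s,0)\neq0$, a contradiction. Thus $y^{\pi'}$ is nonzero on $B$, and $X\cup B$ is full, contrary to maximality.

Now let $\pi$ be any $\phi$-policy. For $y\in Y(X)$, the function $Q_y$ is an affine combination of action values of policies in $\Pi(X)$, so each $Q_y(\cdot,a)$ is a $\phi$-function. With the claim, this shows that $T_\pi$ maps $Y(X)$ into itself. By (1), the affine map $y\mapsto y-T_\pi y$ is injective, hence bijective on $Y(X)$. Therefore $y^\pi\in Y(X)$, and the claim gives $X_\phi\subseteq X$. Conversely, fullness gives each $s\in X$ a policy with $y^\pi(s)\ne0$, so $X\subseteq X_\phi$. □

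The coefficients of $Q_y$ can be sampled. A *rollout* from the pair $i=(s,a)$ takes $a$ in $s$ and then plays $0$, stopping after each step with probability $1-\gamma$. Its last reward has mean $Q^0(i)/H$. Its final state has distribution $\nu_i$, the row $s$ of $(1-\gamma)P^a(I-\gamma P^0)^{-1}$. Hence
$$Q_y(i)=Q^0(i)+\gamma H\sum_x\nu_i(x)y(x).\tag{2}$$

With high probability every rollout we make has length $\tilde O(H)$. An algorithm that exceeds its stated budget stops, and this counts as a failure.

**Definition 3** *For $X\subseteq S$, the* probe *$\mu^X_i$ is the subprobability vector on $X\cup\{+\}$ given by*
$$\mu^X_i(+)=Q^0(i)/(2H),\qquad \mu^X_i(x)=\nu_i(x)/2.$$
*A vector $y$ is* $X$-admissible *if it vanishes outside $X$ and $\|y\|\le H$.*

One rollout gives one sample of a probe. Toss a fair coin. On heads, report the final state if it lies in $X$. On tails, report $+$ with probability equal to the last reward. In all other cases report a blank.

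By (2), for each $X$-admissible $y$ there is a vector $\theta$ such that
$$Q_y(i)=\langle\mu_i^X,\theta\rangle\ \text{ for all } i,\qquad\|\theta\|\le2H^2.\tag{3}$$

Apply Lemma 1 to $\phi_0$ and use (2). For every $X\subseteq X^*$ we obtain:

- **(P1)** If $s$ and $t$ are equivalent, then $\mu^X_{s,a}=\mu^X_{t,a}$ for all $a$.
- **(P2)** If $s\notin X^*$, then $\mu^X_{s,a}=\mu^X_{s,0}$ for all $a$.
- **(P3)** The span of the probes $\mu_i^X$ has dimension at most $d^*:=\dim\operatorname{span}_\pi\{Q^\pi\}$.

For (P3), note that the span of the $Q^\pi$ contains $Q^0$ and each function $i\mapsto\nu_i(x)$ with $x\in X^*$.

### 3.3 Few Rounds Suffice

Property (P2) suggests growing a subset of $X^*$ by adding each state whose actions have different probes. A test can miss small differences, and we cannot afford to continue until the set stops growing. The next lemma handles both problems.

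For a set $U$, let $h_U(s)$ be the maximum over policies of $\mathbb E_s[\gamma^{T}]$, where $T\ge0$ is the first time in $U$. Note that $\gamma P^ah_U\le h_U$ for every action $a$. The exceptional set $U$ below is empty except in Section 3.5.

**Lemma 2** *Let $X_0\subseteq X_1\subseteq\dots\subseteq X_k$. Suppose that*
$$\|\mu^{X_j}_{s,a}-\mu^{X_j}_{s,0}\|_1\le\tau\qquad\text{for all } j<k,\ s\notin X_{j+1}\cup U,\ a\in A.$$
*Then for every policy $\pi$ there is an $X_k$-admissible $y$ such that, for all $s$ and $a$, both $|V^\pi(s)-V_y(s)|$ and $|Q^\pi(s,a)-Q_y(s,a)|$ are at most*
$$2H^3\tau+H^2/k+H^2h_U(s).$$

**Proof** Let $W_j$ be the value of playing $0$ until the first visit to $X_j$ and following $\pi$ from then on. It lies in $[0,H]$. It equals $V^\pi$ on $X_j$ and $R^0+\gamma P^0W_j$ elsewhere. Thus $W_j=V_{y_j}$ for an $X_j$-admissible $y_j$.

Put $e_j=|V^\pi-W_j|$. If $s\notin X_{j+1}\cup U$, then $W_j(s)=Q_{y_j}(s,0)$. By (3), this is within $2H^2\tau$ of $\sum_a\pi(s,a)Q_{y_j}(s,a)$. Subtracting from the Bellman equation of $\pi$ gives
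$$e_j(s)\le2H^2\tau+\gamma(P^\pi e_j)(s).$$
We also have $e_j=0$ on $X_j$ and $e_j\le H$ everywhere. So, on all of $S$,
$$e_j\le2H^2\tau+H\mathbf 1_{X_{j+1}\setminus X_j}+H\mathbf 1_U+\gamma P^\pi e_j.$$

The sets $X_{j+1}\setminus X_j$ are disjoint. The average $\bar e$ of $e_0,\dots,e_{k-1}$ therefore satisfies
$$\bar e\le2H^2\tau+H/k+H\mathbf 1_U+\gamma P^\pi\bar e.$$
Iterate this inequality and use $(I-\gamma P^\pi)^{-1}\mathbf 1_U\le Hh_U$. The stated bound follows for $\bar e$. Finally, let $y$ be the average of the $y_j$. Then $|V^\pi-V_y|\le\bar e$ and $|Q^\pi(\cdot,a)-Q_y(\cdot,a)|\le\gamma P^a\bar e$. □

### 3.4 Discovery with a Simulator

Each round compares many distributions, of which few are distinct. A *$\tau$-comparison* of vectors $p_1,\dots,p_N$ is a symmetric relation $\approx$ such that
$$p_i=p_j\ \Longrightarrow\ i\approx j\ \Longrightarrow\ \|p_i-p_j\|_1\le\tau.$$
It need not be transitive.

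**Lemma 3** *Suppose at most $L\le N$ of $N$ distributions on $m$ points are distinct. With probability $1-\delta$, a $\tau$-comparison can be computed in polynomial time from*
$$\tilde O\big((N\sqrt m+L^{1/3}(Nm)^{2/3})/\tau^2\big)$$
*samples.*

**Proof** Take the test of Fact 1 with accuracy $\tau/2$ and $\ell=\lceil(Nm/L)^{2/3}\rceil$. Reduce its error probability to $0.1$ by repetition. It reads a small batch from $p$ and a large batch from $q$. Let $\alpha(p,q)$ be its acceptance probability.

Give each index $r=O(\log(N/\delta))$ small batches and $r$ large batches, all independent. Large batches are drawn only when used. Let $\hat\alpha(i,c)$ be the fraction of the $r$ tests that accept, using the small batches of $i$ and the large batches of $c$. With probability $1-\delta$, every $\hat\alpha(i,c)$ is within $0.05$ of $\alpha(p_i,p_c)$.

Scan the indices, and make $i$ a *center* unless an existing center $c$ has $\hat\alpha(i,c)\ge0.8$. Equal distributions have $\hat\alpha\ge0.85$. So there are at most $L$ centers, and every index has a center with $\hat\alpha\ge0.8$.

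Declare $i\approx j$ if some center $c$ has both $\hat\alpha(i,c)\ge0.5$ and $\hat\alpha(j,c)\ge0.5$. If $p_i=p_j$, the center of $i$ has $\hat\alpha(j,c)\ge0.7$, so $i\approx j$. If $i\approx j$, both acceptance probabilities exceed $0.1$, so $p_i$ and $p_j$ are each within $\tau/2$ of $p_c$.

The number of samples is $O(rN(m/\sqrt\ell+\sqrt m)/\tau^2+rL\ell)$, as required. □

The lemma applies to probes by treating the blank as one more point. We can now state the discovery algorithm. Set
$$k=\lceil8H^2/\epsilon\rceil,\qquad\tau=\epsilon/(32H^3),\qquad X_0=\emptyset.$$

1. For $j=0,\dots,k-1$, compute a $\tau$-comparison of the probes $\mu^{X_j}_i$ from fresh rollouts. Form $X_{j+1}$ by adding to $X_j$ every state $s$ with $(s,a)\not\approx(s,0)$ for some $a$.
2. Compute a $\tau$-comparison of the probes $\mu_i^{X_k}$ from fresh rollouts.
3. Scan the states. Put $s$ in the block of an existing *leader* $t$ if $(s,a)\approx(t,a)$ for all $a$. If there is no such leader, make $s$ the leader of a new block.

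**Theorem 1** *For every MDP with $K^*\le K$, the algorithm discovers the abstraction with error $\epsilon$, with probability $1-\delta$. It runs in polynomial time and makes*
$$\tilde O\big(|A|\,(n^{3/2}+K^{1/3}n^{4/3})\,H^9/\epsilon^3\big)$$
*simulator calls.*

**Proof** Allow each comparison failure probability $\delta/(2k+2)$. Suppose $X_j\subseteq X^*$. By (P1), at most $K|A|$ of the $n|A|$ probes are distinct, so Lemma 3 applies. If the comparison succeeds, (P2) gives $X_{j+1}\subseteq X^*$. By induction, we may assume that all comparisons succeed and $X_k\subseteq X^*$.

By (P1), no two leaders are equivalent, so there are at most $K^*$ blocks. Step 1 ensures the hypothesis of Lemma 2 with $U=\emptyset$. If $s$ and $t$ share a leader, their probes for each action are within $2\tau$. Lemma 2 and (3) give
$$D(s,t)\le4H^2\tau+2(2H^3\tau+H^2/k)\le\epsilon/2.\tag{4}$$

There are $k+1$ comparisons, each with $N=n|A|$, $L=K|A|$ and $m\le n+2$. Each sample costs $\tilde O(H)$ calls. This gives the stated total. □

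The discovered abstraction lets us evaluate every policy without learning the model.

**Corollary 1** *If $K^*\le K$, then $\tilde O(|A|(n^{3/2}+nK))\operatorname{poly}(H/\epsilon)$ simulator calls suffice for the following. With probability $1-\delta$, for all policies $\pi$ simultaneously, $Q^\pi$ can be computed to error $\epsilon$ in polynomial time with no further samples.*

**Proof** Run the algorithm, noting that $K^{1/3}n^{4/3}\le\max\{n^{3/2},nK\}$. Estimate each leader's probes to $\ell_1$ error $\tau$ from $\tilde O(n/\tau^2)$ rollouts per action, and use these estimates for its whole block. By (3), we obtain affine maps $\hat Q_y$ and $\hat T_\pi y$ whose errors are at most $4H^2\tau$ and $8H^2\tau$ for all $X_k$-admissible $y$.

Given $\pi$, minimize $\|y-\hat T_\pi y\|$ over such $y$ by linear programming. By Lemma 2 and (1), some admissible $y$ has $\|y-T_\pi y\|=O(\epsilon)$, so the minimizer does too. Applying (1) again gives $\|\hat Q_y-Q^\pi\|=O(H\epsilon)$. Rescale $\epsilon$. □

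### 3.5 Discovery without a Simulator

Now suppose the agent can only act in the MDP and restart from an initial distribution $\rho$. It cannot learn about states that no policy reaches. Call a set $B$ *$\epsilon$-remote* if $\mathbb E_\rho h_B\le\epsilon$.

**Lemma 4** *Given a quota $u\ge1$ and $\xi\in(0,1)$, the agent can collect $u$ rollouts from every pair $(s,a)$ with $s$ outside a $\xi$-remote set, with probability $1-\delta$. This takes $\tilde O(n|A|u)\operatorname{poly}(H/\xi)$ steps.*

**Proof** Let $L=\lceil H\ln(4/\xi)\rceil$ and $\beta=\xi/(4L)$, and take a batch size $b=\tilde O(\beta^{-2})$. Let $U$ be the shrinking set of states with an unfilled quota. Keep tables $F_t(s,a)$ for $0\le t<L$, initially equal to $1$. Define $W_t(s)=1$ on $U$ and $W_t(s)=\max_aF_t(s,a)$ elsewhere, with $W_L=0$.

An episode starts from $\rho$. At step $t<L$, if $s_t\in U$, make a needed rollout and end the episode. Call this a *hit*. Otherwise take an action $a_t$ that is greedy for $F_t$, and record $W_{t+1}(s_{t+1})$ for the entry $(t,s_t,a_t)$. Whenever an entry has $b$ new records, replace its value by their mean plus $\beta$.

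Let $W_t^*(s)$ be the largest probability of reaching the current $U$ before time $L$, starting from $s$ at time $t$. These quantities can only decrease between episodes. Apply Azuma's inequality to the values $W^*_{t+1}(s_{t+1})$ in each batch. Induction over the updates then gives $W_t\ge W_t^*$ throughout, with high probability.

Run $E$ episodes. For each table entry, the sum of its values at the times it is used is at most $b$, plus the sum of its records, plus $\beta$ per use. There are at most $n|A|u$ hits. Summing over entries and telescoping over $t$ gives
$$\sum_{\text{episodes}}W_0(s_0)\le n|A|u+Ln|A|b+L\beta E.$$

Take $E=\lceil4n|A|(u+Lb)/\xi\rceil$, so that the right side is at most $\xi E/2$. Azuma's inequality for the initial states shows that the final $U$ has $\mathbb E_\rho W_0^*\le3\xi/4$. Since $h_U\le W_0^*+\gamma^L$ and $\gamma^L\le\xi/4$, this set is $\xi$-remote. □

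**Theorem 2** *In every MDP, a polynomial-time agent using $\tilde O(|A|n^{5/3})\operatorname{poly}(H/\epsilon)$ steps achieves the following with probability $1-\delta$. It returns at most $K^*$ blocks, and there is an $\epsilon$-remote set $B$ such that $D(s,t)\le\epsilon$ whenever $s,t\notin B$ share a block.*

**Proof** Run the algorithm of Section 3.4, obtaining the data for each comparison from Lemma 4 with
$$u=\tilde O(n^{2/3}/\tau^2),\qquad\xi=\frac{\epsilon^2}{4H^2(k+1)}.$$
Compare pairs directly by Fact 1, with $\ell=\lceil n^{2/3}\rceil$ and majority voting. We may regard the rollouts as read from independent tables drawn in advance. With high probability all tests on these tables are correct, whichever quotas are filled.

In round $j$, do not test states in the unfilled set $U_j$. At the end, put the states of $U_k$ in any existing block, or in a single block if there is none. As before, $X_k\subseteq X^*$ and there are at most $K^*$ blocks.

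Lemma 2 applies with $U=\bigcup_jU_j$, and $\mathbb E_\rho h_U\le(k+1)\xi$. Let $B=\{s:h_U(s)>\epsilon/(4H^2)\}$, which contains $U$. Outside $B$, the bound (4) increases by at most $\epsilon/2$. An agent can go first to $B$ and then to $U$, so $h_U\ge h_B\,\epsilon/(4H^2)$. Hence $B$ is $\epsilon$-remote. □

### 3.6 Linear Features

A common generalization of $Q^\pi$-irrelevance requires all action-value functions to lie in a low-dimensional space [3, 18]. All the probes may then be distinct, so we need a replacement for Lemma 3.

**Lemma 5** *Let $p_1,\dots,p_N$ be subprobability vectors on $m$ points whose span has dimension $d_0\le d$, and let $\tau\in(0,1)$. From $\tilde O(dm+N\sqrt m\,d^4/\tau^4)$ samples one can compute, in polynomial time and with probability $1-\delta$:*

1. *a $\tau$-comparison;*
2. *a subspace of $\mathbb R^N$ of dimension at most $d_0$ that is within $\tau\|\theta\|$ of $(\langle p_i,\theta\rangle)_i$ in sup norm, for every $\theta$.*

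**Proof** We use the standard determinant argument [1] twice. Let $\lambda\in(0,1]$, and suppose vectors $f_1,\dots,f_J$ in a Euclidean unit ball of dimension $d$ satisfy
$$\min_\alpha\Big(\big\|f_j-\sum_{c<j}\alpha_cf_c\big\|_2^2+\lambda\|\alpha\|_2^2\Big)>\lambda\quad\text{for each } j.\tag{5}$$
The minimum equals $\lambda f_j^\top(\lambda I+\sum_{c<j}f_cf_c^\top)^{-1}f_j$. So each vector at least doubles the determinant of the matrix in parentheses. Thus $2^J\le(1+J/(d\lambda))^d$, and $J=O(d\log(2/\lambda))$.

*Estimating inner products.* For weights $w\ge1/m$, put $\langle p,p'\rangle_w=\sum_xp(x)p'(x)/w(x)$. Draw $\ell$ samples from each vector independently. Average $\mathbf 1\{x=x'\}/w(x)$ over all $\ell^2$ pairs of samples, counting blanks as zero. This estimate is unbiased.

Let $M=\max\{1,\|p\|_w^2,\|p'\|_w^2\}$. Both $p/w$ and $p'/w$ are at most $\sqrt{mM}$, so the variance is at most
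$$\frac1{\ell^2}\sum_x\frac{pp'}{w^2}+\frac1\ell\sum_x\frac{pp'^2+p^2p'}{w^2}\le\frac{mM}{\ell^2}+\frac{2\sqrt m\,M^{3/2}}{\ell}.$$
By taking medians, $\tilde O(\sqrt m/\xi^2)$ samples per vector estimate all inner products with error at most $\xi M$.

*Finding common weights.* Start with $w=1/m$. Estimate each $\|p_i\|_w^2$ from fresh samples, with $\xi=1/4$. If some estimate exceeds $3/2$, select one such index $i$. It has $\|p_i\|_w^2>1$. Compute its empirical frequencies $\hat p_i$ from $\tilde O(m)$ samples, add $2\hat p_i+1/m$ to $w$, and repeat. The added vector has mass at most $3$, and by Chernoff's bound it dominates $p_i$.

Write $p_i=\sum_c\alpha_cp_c+e$, where $c$ ranges over the previously selected indices. Since $w\ge\sum_cp_c+1/m$, Cauchy–Schwarz gives
$$p_i(x)^2\le\Big(\sum_c\alpha_c^2p_c(x)+m\,e(x)^2\Big)w(x).$$
Hence $\|p_i\|_w^2\le\|\alpha\|_2^2+m\|e\|_2^2$ for every $\alpha$. The selected vectors therefore satisfy (5) with $\lambda=1/m$. The loop stops after $\tilde O(d)$ selections. At that point all $\|p_i\|_w^2\le2$, and $Z:=\sum_xw(x)=\tilde O(d)$.

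The vectors $f_i=p_i/\sqrt{2w}$ lie in the unit ball. For all coefficients $v$,
$$\Big\|\sum_iv_ip_i\Big\|_1\le\sqrt{2Z}\,\Big\|\sum_iv_if_i\Big\|_2.\tag{6}$$
Set $\lambda=\tau^2/(32Z)$, let $J$ be the length bound for (5), and set $\xi=\lambda/(2J+2)$. Estimate the Gram matrix $\Gamma$ of the $f_i$ by a symmetric matrix $\hat\Gamma$ with entrywise error $\xi$. This fits the sample budget.

*The comparison.* Declare $i\approx j$ when $\hat\Gamma_{ii}+\hat\Gamma_{jj}-2\hat\Gamma_{ij}\le4\xi$. Equal vectors are related. Related vectors have $\|f_i-f_j\|_2^2\le8\xi$, so (6) proves part 1.

*The subspace.* Maintain a list $C$ of indices, initially empty. Put
$$r_i(\alpha)=\Big\|f_i-\sum_{c\in C}\alpha_cf_c\Big\|_2^2+\lambda\|\alpha\|_2^2,$$
and let $\hat r_i$ be this quadratic computed from $\hat\Gamma$. While $|C|\le J$, the function $\hat r_i$ is strictly convex and
$$|\hat r_i(\alpha)-r_i(\alpha)|\le\tfrac\lambda2(1+\|\alpha\|_2^2).$$
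So $\min r_i\le\lambda$ implies $\min\hat r_i\le2\lambda$. Append an index $i$ whenever $\min\hat r_i>2\lambda$. The appended vectors satisfy (5), so the process stops with $|C|\le J$.

At that point the minimizer $\alpha^i$ of $\hat r_i$ satisfies
$$\Big\|f_i-\sum_c\alpha^i_cf_c\Big\|_2^2\le5\lambda/2,\qquad\|\alpha^i\|_2^2\le5.$$
Let $\Lambda$ project onto the eigenvectors of $\hat\Gamma_{CC}$ with eigenvalue above $\lambda/2$. The matrices $\hat\Gamma_{CC}$ and $\Gamma_{CC}$ differ by at most $\lambda/2$ in operator norm. Hence $\Lambda$ has rank at most $d_0$, and $v^\top\Gamma_{CC}v\le\lambda\|v\|_2^2$ on its kernel. It follows that
$$\Big\|f_i-\sum_c(\Lambda\alpha^i)_cf_c\Big\|_2\le\sqrt{5\lambda/2}+\sqrt{5\lambda}<4\sqrt\lambda.$$
By (6), $p_i$ is within $\tau$ of $\sum_c(\Lambda\alpha^i)_cp_c$ in $\ell_1$. The functions $i\mapsto\langle\Lambda\alpha^i,v\rangle$, for $v\in\mathbb R^C$, form the required subspace. □

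**Theorem 3** *Suppose the functions $Q^\pi$ span a space of dimension $d^*\le d$. A polynomial-time algorithm making $\tilde O(|A|n^{3/2})\operatorname{poly}(dH/\epsilon)$ simulator calls finds, with probability $1-\delta$, at most $d^*$ features whose span is within $\epsilon$ of every $Q^\pi$ in sup norm.*

**Proof** Run step 1 of the discovery algorithm with the comparisons of Lemma 5. By induction, (P3) makes the lemma applicable and (P2) keeps $X_j\subseteq X^*$. Apply part 2 of the lemma to the probes for $X_k$. By Lemma 2 and (3), each $Q^\pi$ is within $2H^3\tau+H^2/k+2H^2\tau\le\epsilon$ of the resulting subspace. □

### 3.7 Lower Bounds

We next show that the preceding rates cannot be improved.

**Theorem 4** *Let $\gamma\ge1/2$, $|A|\ge2$, $4\le K\le n$, $\epsilon\le\tau_0/100$ and $\delta=1/10$, with $n$ sufficiently large. The following hold for all learners, however much computation they use.*

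1. *Discovery needs $\Omega(|A|(n^{3/2}+K^{1/3}n^{4/3}))$ simulator calls, even if $\max\{K^*,n/2\}$ blocks are allowed.*
2. *The task of Corollary 1 needs $\Omega(|A|(n^{3/2}+nK))$ calls.*
3. *The task of Theorem 2, in which $K^*$ is unrestricted, needs $\Omega(|A|n^{5/3})$ steps.*
4. *The task of Theorem 3 needs $\Omega(|A|n^{3/2})$ calls, already for $d=3$.*

**Proof** We first put Fact 2 in an average-case form. Call $(p,q)$ *far* if $\|p-q\|_1\ge\tau_0$. Let $\mathcal Y$ and $\mathcal N$ be finitely supported priors on equal pairs and far pairs. Suppose that, for every choice of these priors, some test using $(\ell_1,\ell_2)$ samples accepts under $\mathcal Y$ with probability at least $1/5$ more than under $\mathcal N$.

Tests form a compact convex set. By the minimax theorem and compactness, one test has this advantage between every equal pair and every far pair. Repeat it a constant number of times and apply Fact 2, increasing $\ell_1$ if necessary. We obtain
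$$\ell_2=\Omega(\sqrt m),\qquad\ell_2=\Omega\big(\min\{m/\sqrt{\ell_1},\,m^{2/3}\}\big).\tag{7}$$

*The hard MDPs.* There is a zero-reward sink, together with $m$ *points* and $g$ *tags*. At a point or tag, action $1$ pays $1$, other actions pay $0$, and all actions lead to the sink. A policy can thus give these states any values in $[0,1]$.

The remaining *start states* pay nothing and are divided into $g$ groups. Action $a$ at a start state $s$ leads to its group's tag with probability $1/2$. Otherwise it leads to a point drawn from a distribution $p_{s,a}$.

All points and tags are equivalent. A start state has $D\ge1/4$ from every state outside its group. Within a group,
$$D(s,t)=\frac\gamma4\max_a\|p_{s,a}-p_{t,a}\|_1.$$
A far pair of distributions therefore gives $D\ge\tau_0/8$. Let $T$ be the learner's sample budget.

*Part 1.* Take $m=\lfloor n/20\rfloor$ and $g=\min\{K-3,m\}=\Omega(K)$. Divide the $N\ge0.89n$ start states into groups of nearly equal size. In the *null* MDP, each group and action has one shared distribution, drawn independently from $\mathcal Y$.

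To test $(p,q)$, choose a start state $s$ and an action $a$ uniformly. Use $q$ at $(s,a)$, use $p$ for action $a$ in the rest of that group, and draw all other distributions as in the null MDP. The result has $K^*\le g+3\le\min\{K,n/2\}$. Run the learner with sample limits
$$\ell_1=\frac{100T}{g|A|},\qquad\ell_2=\frac{50T}{N|A|}.$$
Accept if the limits are respected and $s$ is not a singleton block.

If $(p,q)$ is far, a correct output makes $s$ a singleton, so the acceptance probability is at most $0.1$. Under $\mathcal Y$, the untruncated run is a run on the null MDP and is independent of $(s,a)$. By Markov's inequality, each limit is exceeded with probability at most $0.02$. A correct output has at most $n/2$ singletons. So the acceptance probability is at least
$$0.9\,(1-0.5/0.89)-0.04>0.3.$$

Thus (7) applies. Its first bound gives $T=\Omega(|A|n^{3/2})$. Its second gives either $T=\Omega(|A|g^{1/3}(mN)^{2/3})$ or $T=\Omega(|A|n^{5/3})$. This proves part 1, in fact for every error below $\tau_0/8$.

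*Part 2.* Estimates of all $Q^\pi$ determine $D$ to within $2\epsilon$. Assign states to leaders at estimated distance at most $2\epsilon$. This discovers the abstraction with error $8\epsilon<\tau_0/8$, so part 1 gives the term $|A|n^{3/2}$.

For the other term, use the null MDP with $m$ even and the following prior. Pair up the points, select one point from each pair at random, and take the uniform distribution on the selected points. The estimates determine the probability of every event to within $4\epsilon$. They therefore identify all but an $8\epsilon$ fraction of the selections, for every group and action.

A random group and action receives at most $10T/(g|A|)$ calls with probability $0.9$. If this number is at most $m/8$, then at least three quarters of its pairs are unseen. Their selections are independent fair coins, so the required accuracy has probability $o(1)$. Hence $T=\Omega(g|A|m)$.

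*Part 3.* Take $m=g=\lfloor(n-1)/4\rfloor$, with two start states per group, and pad with copies of the sink. Let $\rho$ be uniform on the start states. Each group independently is *special* with probability $1/2$ and has a uniformly random designated action. For each action, its two states receive a pair of distributions drawn from $\mathcal Y$. The one exception is the designated action of a special group, which uses $\mathcal N$. With $g'$ special groups, $K^*\le g+g'+2$.

An $\epsilon$-remote set meets at most $2\epsilon g$ groups. In a correct output, the other groups occupy disjoint sets of blocks, and the special ones are split. Counting blocks, at most $4\epsilon g+2$ ordinary groups among them are split. So the prediction "special if and only if split" fails on at most $6\epsilon g+2$ groups. Including the learner's failure probability, it errs on a random group with probability at most $0.2$.

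Embed the pair to be tested at the designated action of a random group, with $\ell_1=\ell_2=20T/(g|A|)$. Accept if these limits are respected and the group is not split. If the group is ordinary, its designated action is independent of the run and receives at most $2T/(g|A|)$ calls in expectation. The limits are then exceeded with probability at most $0.1$. The two conditional error probabilities sum to at most $0.4$, so the advantage is at least $0.5$. By (7), $T=\Omega(g|A|m^{2/3})$.

*Part 4.* Use the construction of part 1 with one group. Put $q$ at a random start state and action $(s,a)$, and $p$ at all the others. Then $d^*\le3$. Let $e$ be the indicator vector of $(s,a)$. Take $\ell_1=T$ and $\ell_2=50T/(N|A|)$. Accept if the limits are respected and the returned space is not within $1/4$ of $e$.

Suppose $(p,q)$ is far, and choose a set $E$ of points with $q(E)-p(E)\ge\tau_0/2$. One policy gives the points the values $\mathbf 1_E$ and the tag the value $1-p(E)$. Another gives the points $0$ and the tag $1$. Their action values differ by $ce$ with $c\ge\tau_0/8$. A correct output is therefore within $16\epsilon/\tau_0<1/4$ of $e$, and the acceptance probability is at most $0.1$.

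On the other hand, a space of dimension at most $3$ is within $1/4$ of at most $6^3$ indicator vectors. Indeed, their approximants are centers of disjoint open balls of radius $1/4$ inside a ball of radius $3/2$. Under $\mathcal Y$, the acceptance probability is thus at least $0.88-o(1)$. The first bound in (7) completes the proof. □

### 3.8 Abstract Policies

We now turn to the second reading of $Q^\pi$-irrelevance, namely closedness. Every bisimulation is closed, because the Bellman operator of a $\phi$-policy then preserves $\phi$-functions. Every closed abstraction preserves $Q^*$. To see this, start policy iteration from a constant policy and break ties in a fixed order. It never leaves the $\phi$-policies.

Let $\psi$ be the finest common coarsening of two closed abstractions. A $\psi$-policy is abstract for both, so its action values are constant on the blocks of both, and hence on those of $\psi$. It follows that there is a unique coarsest closed abstraction $\phi^\circ$. When it is small, it is much cheaper to discover.

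**Theorem 5** *Suppose $\phi^\circ$ has at most $K$ blocks. A polynomial-time algorithm making $\tilde O(n|A|K^5H^9/\epsilon^2)$ simulator calls returns, with probability $1-\delta$, an abstraction $\psi$ at least as coarse as $\phi^\circ$ such that*
$$|Q^\pi(s,a)-Q^\pi(t,a)|\le\epsilon$$
*for every $\psi$-policy $\pi$, every action $a$, and all $s,t$ in a common block.*

**Proof** Put $\kappa=\epsilon/(36H^3)$ and $\eta=\kappa/(8HK^2)$. Maintain a partition $\psi$ with some blocks *marked*, starting from one unmarked block. The *signature* $\sigma(i)$ of a pair $i$ lists $Q^0(i)/H$ and the numbers $\nu_i(B)$ for marked blocks $B$. Repeat the following until nothing changes.

1. Estimate every signature to within $\eta$ from $\tilde O(\eta^{-2})$ fresh rollouts per pair.
2. Join two states of a block if their estimated signatures are within $2\eta$ for every action. Split each block into connected components, which inherit its mark.
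3. Mark a block if each of its states has an action $a$ with $\|\hat\sigma(s,a)-\hat\sigma(s,0)\|>2\eta$.

We maintain the invariant that $\psi$ is at least as coarse as $\phi^\circ$ and that marked blocks lie in $X_{\phi^\circ}$. Given the invariant, Lemma 1 and (2) show that signatures are constant on the blocks of $\phi^\circ$, and that they do not depend on the action outside $X_{\phi^\circ}$. Steps 2 and 3 therefore preserve it. The number of blocks plus the number of marked blocks increases in every round but the last. So there are at most $2K$ rounds, which gives the sample bound.

Consider the last round. Joined states have true signatures within $4\eta$, and the states have at most $K$ distinct tables of signatures. Within a block, the signatures for a given action are thus within $4(K-1)\eta$. An unmarked block has a state whose actions all have signatures within $4\eta$ of that of action $0$. So at every state of that block they are within $8K\eta$.

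Let $Y$ be the span of the indicators of marked blocks. By (2), if $y\in Y$ and two signatures are within $8K\eta$, their values under $Q_y$ are within $\kappa(H+\|y\|)$.

Fix a $\psi$-policy $\pi$ and a representative of each marked block. Define an affine map $\tilde T:Y\to Y$ that copies $T_\pi y$ from each representative to its block, and is zero elsewhere. Then $\|\tilde Ty-T_\pi y\|\le2\kappa(H+\|y\|)$. By (1), $\|y-y^\pi\|\le2H\|y-T_\pi y\|$. Hence, for $y\in Y$,
$$\|y-y^\pi\|\le2H\|y-\tilde Ty\|+4H\kappa(H+\|y\|).$$

Since $4H\kappa\le1/2$, the quantity $\|y-\tilde Ty\|$ tends to infinity with $\|y\|$. The affine map $y\mapsto y-\tilde Ty$ is therefore injective on $Y$, and so has a zero $\tilde y$. The displayed inequality gives $\|\tilde y\|\le3H$, and then $\|\tilde y-y^\pi\|\le16H^2\kappa$. For $s,t$ in one block, (2) now yields
$$|Q^\pi(s,a)-Q^\pi(t,a)|\le4H\kappa+2H\cdot16H^2\kappa\le\epsilon.\qquad\square$$

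The factor $n|A|$ is necessary, since a single unexamined pair may carry the only reward. Given an exact model, the same procedure with $\eta=0$ computes $\phi^\circ$ in deterministic polynomial time.

### 3.9 Summary

The cost of discovery depends on what the policies can see. Ground policies can treat equivalent decision states differently. The learner must then compare distributions over ground states, at a cost between $n^{3/2}|A|$ and $n^{5/3}|A|$. Abstract policies see only blocks, and for a small abstraction the cost is nearly linear in $n|A|$. In both cases, rollouts of one fixed policy supply all the information needed.

## 4 Case Studies

Three small domains illustrate the results. Each has two actions and a zero-reward sink, and all unspecified rewards are zero.

In FORK, each state $s_i$, for $i=1,\dots,m$, leads to its own state $x_i$. At $x_i$, action $1$ pays $1$, and both actions lead to the sink. All the $s_i$ are bisimilar. Yet a policy that takes action $1$ only at $x_i$ separates $s_i$ from the others.

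In LOTTERY, two prize states pay $1/2$ and $1$ under either action and then lead to the sink. From $s_i$, either action leads to the sink, the smaller prize and the larger prize with probabilities $i/(2m)$, $1-i/m$ and $i/(2m)$. No two $s_i$ are bisimilar, but every policy gives each of them the value $\gamma/2$.

In LOCK, action $1$ advances along states $x_1,\dots,x_m$, and action $0$ leads to the sink. Action $1$ at $x_m$ pays $1$ and also leads to the sink.

| Domain | $\phi_0$ | Bisimulation | $K^*$ | $\phi^\circ$ | $Q^*$-irrelevance |
|---|---|---|---|---|---|
| FORK | $2m+1$ | $3$ | $m+2$ | $3$ | $3$ |
| LOTTERY | $m+3$ | $m+3$ | $4$ | $4$ | $4$ |
| LOCK | $m+1$ | $m+1$ | $m+1$ | $m+1$ | $m+1$ |

Table 2: Numbers of abstract states.

The first two domains show that bisimulation and $Q^\pi$-irrelevance for ground policies are incomparable (compare [13]). The ordering in [15, Theorem 2], which places $Q^\pi$-irrelevance between bisimulation and $Q^*$-irrelevance, holds under the abstract-policy reading.

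LOCK shows why it is not enough to evaluate a few arbitrary policies. The uniformly random policy gives $Q^\pi(x_1,1)=(\gamma/2)^{m-1}$, while the best policy gives $\gamma^{m-1}$. For $m$ near $H$, the first value is exponentially small and the second is a constant. Our algorithm adds $x_m,x_{m-1},\dots$ in successive rounds, and each addition rests on a probe difference of order $1/H$.

## 5 Conclusions

We have shown that $Q^\pi$-irrelevance can be discovered from experience in polynomial time. With a simulator, we have determined the dependence of the sample complexity on the numbers of ground states, actions and abstract states, up to logarithmic factors. The same method works without a simulator and for linear features, with the optimal dependence on the numbers of ground states and actions.

Several questions remain. Our exponents of $H$, $1/\epsilon$ and $d$ are not claimed to be optimal, nor is the exponent of $K$ in Theorem 5. Without a simulator, our bound is tight for unrestricted $K^*$, and we do not know the best rate for small $K^*$. Finally, our algorithms compete in size with the best *exact* abstraction. Competing with the smallest approximate abstraction is a stronger requirement, which we have not met.
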